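# Size Lower Bounds for Recurrent Sigmoidal Neural Networks with Unlimited Computing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an analog recurrent neural network can make up for missing nodes by computing longer. The networks have sigmoidal, linear, and product units with unrestricted weights, and they compute real functions exactly. For every $k$ we exhibit a function of one variable that $k+1$ sigmoidal units with rational weights compute in time $O(k)$, and that no network of $k$ nodes computes in any amount of time. This remains true in the complex domain and when the weights may change at every step. The obstruction comes from the complex poles of the sigmoid: if the sigmoid is replaced by the exponential function, a constant number of nodes suffices for all the corresponding functions.

## 1 Introduction

Given enough time, recurrent neural networks of bounded size simulate all Turing machines (Siegelmann and Sontag, 1995) and approximate all continuous functions on an interval (Abadie et al., 2026). Schmitt (2002) studied their limitations as exact computers of real functions. He showed that a network of $k$ sigmoidal, linear, and product units needs time $\Omega(l^{1/4}/k)$ for the $l$th iterate of the logistic map, and he asked for lower bounds in the complex domain. In a bound of this form, size and time are interchangeable. It leaves open whether there are explicit functions, easy for a larger network, that a network of given size cannot compute at all.

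For related models the answer is largely negative. The real machines of Blum et al. (1998) can work with a constant number of registers (Michaux, 1989), and three registers evaluate every arithmetic formula (Ben-Or and Cleve, 1992). Wide rectifier networks are efficiently approximated by narrow ones (Vardi et al., 2022).

Lower bounds on memory are known when the computation must follow a given graph (Lengauer and Tarjan, 1982), or is monotone and of bounded length (Arvind et al., 2009; Dörfler and Rogovskyy, 2026). For purely sigmoidal networks there are theorems saying that the function essentially determines the network (Albertini and Sontag, 1993; Fefferman, 1994). Such uniqueness is lost once linear and product units can store, combine, and recompute values. Finally, counting parameters separates network sizes for generic real weights, but it says nothing about explicit functions or about weights that vary with time.

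We consider the function $f_l$ computed in $l$ steps by a specific network of $n$ sigmoidal units with rational weights. Our main result is that every network computing $f_l$, however long it runs, has size at least

$$\min\{n,\lfloor (l-10)/48\rfloor\}.$$

The bound is optimal for $l\ge 48n+10$ and of the right order otherwise. Thus every additional node strictly increases the computational power. The result holds in the complex domain. It also shows that Michaux's constant-space theorem does not extend to real machines with exponentiation.

## 2 Analog Computation in Networks of Given Size

We use the *general recurrent neural networks* of Schmitt (2002), with a single input $x$. A network of *size* $k$ has computation nodes $y_1,\dots,y_k$ with fixed initial values. In each step, node $i$ takes one of the values

$$x^{v_i}\prod_j y_j^{w_{ij}},\qquad \sigma\Big(\sum_j w_{ij}y_j+v_ix-\theta_i\Big),\qquad \sum_j w_{ij}y_j+v_ix-\theta_i,$$

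according to whether it is a *product*, *sigmoidal*, or *linear unit*. Here $\sigma(z)=1/(1+e^{-z})$, and factors with exponent $0$ are omitted. The network *computes* $f(x)$ if this value appears at some node at some time.

The upper bounds below use real networks with fixed weights. For the lower bound we allow more. Values and weights may be complex, with any choice of branches for the powers. Weights and unit types may depend on the time step. The computing time may depend on $x$ and need not be bounded.

It is convenient to pass to straight-line programs. A *program of width $k$* at a point $x_0\in\mathbb R$ has a finite sequence of *states*, each a $k$-tuple of holomorphic germs at $x_0$. The first state is constant. A *step* obtains the next state from the current one, from $x$, and from complex constants. It may use any finite number of additions, multiplications, and reciprocals, and at most $3k$ exponentials and logarithms. Reciprocals and logarithms are applied only to germs that do not vanish at $x_0$. The program computes $f$ if $f$ is a component of the last state.

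**Lemma 1.** *Let $f$ be analytic on $\mathbb R$. If a network of size $k$ computes $f(x)$ for uncountably many real $x$, then some program of width $k$ computes $f$.*

*Proof.* Consider the run on one such input. Replace each product that has a zero factor in this run by the constant $0$. Write the other products as exponentials of linear combinations of logarithms. Different branches of a logarithm differ by constants, so a step needs at most $k+1$ logarithms and $k$ exponentials.

We obtain a program that agrees with the network at this input. Its values are holomorphic on a disc with rational center and radius that contains the input. There are only countably many choices for the disc, the length, the output node, the zero products, and the branches. Hence one program yields $f(x)$ at uncountably many points of its disc, and the identity theorem applies. □

Our main tool is Ax's theorem, in the following special case. Transcendence arguments for programs with exponentials and logarithms were used earlier by Grigoriev et al. (1995).

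**Proposition 2.** (Ax, 1971) *Let $a_1,\dots,a_d$, $d\ge1$, be holomorphic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(a_1,\dots,a_d,e^{a_1},\dots,e^{a_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.*

We also need two facts from linear algebra. For $S\subseteq\{1,\dots,n\}$, let $\bar S$ be its complement, and let $U|_S$ be the projection of $U\subseteq\mathbb C^n$ to the coordinates in $S$.

**Proposition 3.** *Let $U,V,V'$ be subspaces of $\mathbb C^n$.*

(a) (Edmonds, 1970) *The maximum over $\gamma\in\mathbb C^n$ of the rank of the form $\sum_u\gamma_uc_up_u$ on $U\times V$ equals $\min_S(\dim U|_{\bar S}+\dim V|_S)$.*

(b) (Tao, 2016) *If all $\gamma_u\ne0$ and $\sum_u\gamma_uc_up_uq_u$ vanishes on $U\times V\times V'$, then $\dim U\le\operatorname{codim}V+\operatorname{codim}V'$.*

Part (a) is the matroid intersection theorem combined with the Cauchy–Binet formula. For (b), fix a vector $c\in U$ with at least $\dim U$ nonzero coordinates. This gives a bilinear form of rank at least $\dim U$ that vanishes on $V\times V'$.

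## 3 Bounds on Network Size

Let $n\ge2$ and $w_{uv}=1/(u+v)$ for $1\le u,v\le n$. Consider the sigmoidal network

$$y_u^0=0,\qquad z_u^j=ux+\sum_{v=1}^n w_{uv}\,y_v^{j-1},\qquad y_u^j=\sigma(z_u^j),\tag{1}$$

and put $f_l=y_1^l$. Superscripts are indices, and we call $j$ the *layer*. Since $W=(w_{uv})$ is a Cauchy matrix, all its square submatrices are nonsingular. The lower bound holds for every real matrix with this property.

We first show how far size can be traded for time. Part (a) below is recursive recomputation, as used by Vardi et al. (2022). Part (b) adapts the reuse of occupied registers due to Ben-Or and Cleve (1992).

**Lemma 4.** (a) *The function $f_l$ is computed by a network of size $n$ in time $l$, and by a network of size $O(l)$ in time $O(n^l)$.*

(b) *If $\sigma$ is replaced by $\exp$ in (1), the resulting function is computed in time $O((2n)^l)$ by a network whose size is an absolute constant.*

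*Proof.* Fix $q$ instructions acting on $m$ registers, each computed by a feedforward network of size $O(m)$ and constant depth. We claim that a recurrent network of size $O(m)$ can execute any sequence of them, in constant time per instruction.

As in Siegelmann and Sontag (1995), store the sequence in one number. Pad it to an infinite sequence $i_1,i_2,\dots$ and let $p=\sum_s 2i_s(2q+2)^{-s}$. Then $(2q+2)p$ lies strictly between $2i_1$ and $2i_1+1$. Product units compute $\operatorname{sgn}s=s(s^2)^{-1/2}$ for $s\neq0$. So a layered network can find $i_1$, select the result of that instruction, and remove the first digit of $p$.

Let only the first layer read $x$, and feed the last layer back to the first. Initialize the intermediate layers with their values in a pass on input $0$. Then all nodes are defined at all times, which proves the claim. In both parts we use a counter $d$, with instructions $d\leftarrow1$ and $d\leftarrow d+1$, and set it immediately before each use.

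(a) The first statement is the definition of $f_l$. For the second, use a stack of $l+1$ registers. To add $y_u^j/d$ to the top, push $0$, add $ux$, and, if $j>1$, recursively add each $w_{uv}y_v^{j-1}$. Then pop the result $z$ and add $\sigma(z)/d$ to the new top.

(b) Use two registers $R_1,R_2$, and note that $e^z=\sigma(z)/\sigma(-z)$. Suppose we can add $\pm z$ to $R_1$ and leave $R_2$ unchanged, whatever their contents. Then the sequence

$$R_2\leftarrow R_2e^{R_1},\quad R_1\leftarrow R_1+z,\quad R_2\leftarrow R_2\pm e^{R_1}/d,\quad R_1\leftarrow R_1-z,\quad R_2\leftarrow R_2e^{-R_1}$$

adds $\pm e^z/d$ to $R_2$ and restores $R_1$. With instructions that swap the registers and add $\pm x$, we can therefore add $\pm z_u^{j+1}$ to $R_1$ using $2n$ calls for layer $j$. □

The following result shows that part (a) is essentially optimal in size.

**Theorem 5.** *Every general recurrent neural network that computes $f_l(x)$ for uncountably many real $x$ has size at least $\min\{n,\lfloor(l-10)/48\rfloor\}$, regardless of its computing time.*

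The idea is to perturb all exponentials in a way that preserves the algebraic relations among the computed values. This turns every value into a function of many variables. Ranks of derivatives then show that a time interval in which a layer of (1) is evaluated contains shorter intervals in which lower layers are evaluated. On passing to a suitable shorter interval, the amount of information merely carried through it must grow. Otherwise the computation could be continued holomorphically across a pole of the sigmoid. Since at most $k$ numbers can be carried, this growth happens at most $k$ times.

By Lemma 1, we may fix a program of width $k<n$ that computes $f_l$, where $l\ge10$. A *value* is any germ computed in this program or in the first $l$ layers of (1). Each exponential or logarithm relates two values $a$ and $e^a$, and we call $a$ its *exponent*. Let $A$ be the complex vector space spanned by $1$, $x$, and all exponents. It contains the subspaces

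$$Z_1=\operatorname{span}(1,x),\qquad Z_j=Z_{j-1}+\operatorname{span}(z_1^j,\dots,z_n^j)\quad(2\le j\le l).$$

Let $\Lambda$ be the space of linear forms on $A$ that vanish on $Z_1$. For $L\subseteq A$, let $L^\perp\subseteq\Lambda$ consist of the forms that vanish on $L$.

For $\lambda\in\Lambda$ near $0$, define *perturbed values* $\tilde g(x,\lambda)$ by repeating both computations with two changes:

$$g=e^a\ \text{ becomes }\ \tilde g=e^{\tilde a+\lambda(a)},\qquad a=\log g\ \text{ becomes }\ \tilde a=\log\tilde g-\lambda(a).$$

**Lemma 6.** *Every polynomial relation over $\mathbb C$ among the values also holds among the perturbed values.*

*Proof.* List the values in order of computation, beginning with $x$. For an initial segment, let $R$ and $\tilde R$ be the $\mathbb C$-algebras generated by its values and by its perturbed values. Let $d$ be the dimension over $\mathbb Q$, modulo constants, spanned by the exponents of its operations.

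Setting $\lambda=0$ gives a surjection $\tilde R\to R$ of finitely generated domains. We have $\operatorname{trdeg}R\ge d+1$, by Proposition 2 or, if $d=0$, because $x\in R$. So the surjection is an isomorphism provided that $\operatorname{trdeg}\tilde R\le d+1$. We prove this inequality by induction.

Arithmetic operations do not raise the transcendence degree, and the other operations raise it by at most one. It remains to treat an exponential or logarithm that does not raise $d$. Write the pairs met so far as $a_i$ and $g_i=e^{a_i}$. Some integer combination $\sum m_ia_i$, with nonzero coefficient at the new pair, is constant. Since $\lambda$ vanishes on constants,

$$\prod\tilde g_i^{\,m_i}=\exp\Big(\sum m_i\tilde a_i\Big).$$

One of $\prod\tilde g_i^{\,m_i}$ and $\sum m_i\tilde a_i$ involves only earlier values. It is constant by the induction hypothesis, and hence so is the other. Thus the new perturbed value is algebraic over the earlier ones. □

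From now on we set $x=x_0$ in the perturbed values and regard them as functions of $\lambda$. By Lemma 6, $\tilde a$ is well defined for every $a\in A$ and is linear in $a$. We write $\partial_\mu$ for the derivative in direction $\mu\in\Lambda$. We have

$$\tilde y_u^j=\sigma(\zeta_u^j),\qquad\text{where }\zeta_u^j=\tilde z_u^j+\lambda(z_u^j).$$

In particular, if $a\in Z_j$ with $j\ge2$, then $\tilde a$ depends only on $\lambda|_{Z_{j-1}}$.

The $z_u^j$ form a basis of $Z_j/Z_{j-1}$ for $2\le j\le l$. As $W$ is invertible, this says that the $y_u^{j-1}$ are independent modulo $Z_{j-1}$. For $j=2$ it follows from $\sigma(ux)\sim e^{ux}$ as $x\to-\infty$. Suppose it holds for $j$, and let $\sum_u c_uy_u^j\in Z_j$. Perturb this relation and differentiate along a form in $Z_{j-1}^\perp$ dual to $z_u^j$. This gives $c_u\sigma'(\zeta_u^j)=0$, so $c_u=0$.

Consequently, the functions $\theta_u^j=\lambda(z_u^j)$, $2\le j\le l$, are part of a linear coordinate system on $\Lambda$.

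A *window* $I$ is a possibly empty sequence of consecutive steps of the program, and $T$ is the window of all steps. Let $A_I$ be the span of the exponents of the operations in $I$. If $s=(s_1,\dots,s_k)$ is the perturbed state at the start of $I$, then every perturbed value in $I$ is a holomorphic function of $s$ and $\lambda|_{A_I}$. The chain rule gives

$$\partial_\mu\tilde a=\sum_{m=1}^k\alpha_m(a)\,\partial_\mu s_m\qquad(a\in A_I,\ \mu\in A_I^\perp),\tag{2}$$

where the $\alpha_m(a)$ are holomorphic functions of $\lambda$ that do not depend on $\mu$. By choosing them on a basis of $A_I$, we make them linear in $a$.

We measure how much of layer $j$ is evaluated in $I$ by the space of row vectors

$$B_j(I)=\Big\{c\in\mathbb C^n:\sum_uc_uz_u^j\in A_I+Z_{j-1}\Big\},\qquad b_j(I)=\dim B_j(I).$$

It is isomorphic to $(A_I\cap Z_j)/(A_I\cap Z_{j-1})$, so $\sum_jb_j(I)\le\dim A_I$. Let $B_j(I)^\perp$ be its annihilator in $\mathbb C^n$. For $2\le j<l$, let $\rho_j(I)$ be the number in Proposition 3(a) for $U=B_{j+1}(I)W$ and $V=B_j(I)^\perp$.

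The next lemma bounds the transfer of information by ranks of derivatives, in the manner of Abelson (1980). Its treatment of block triangular trilinear forms follows an idea of Gowers (2021).

**Lemma 7.** (a) *Every window satisfies $\sum_j\rho_j(I)\le k$, and all $\rho_j(T)$ are zero.*

(b) *If $I$ is the concatenation of $I_1$ and $I_2$, there are $e_j\ge0$ with $\sum_je_j\le4k$ and*

$$b_{j+1}(I)\le b_j(I_1)+b_j(I_2)+e_j\qquad(2\le j<l).$$

*Proof.* Form the external direct sums $U=\bigoplus_jB_{j+1}(I)W$ and $V=\bigoplus_jB_j(I)^\perp$ over $2\le j<l$. Choose linear maps $c\mapsto a_c\in A_I$ on $U$ and $p\mapsto\mu_p\in A_I^\perp$ on $V$ such that, for $c$ and $p$ in block $j$,

$$a_c\equiv\sum_uc_uy_u^j\pmod{Z_j},\qquad \mu_p\in Z_{j-1}^\perp,\qquad \mu_p(z_u^j)=p_u.$$

For $c$ in block $j$ we then have

$$\partial_{\mu_p}\tilde a_c=\begin{cases}\sum_u\sigma'(\zeta_u^j)c_up_u&\text{if $p$ is in block $j$,}\\ 0&\text{if $p$ is in a higher block.}\end{cases}\tag{3}$$

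(a) By (2), the bilinear form $\partial_{\mu_p}\tilde a_c$ has rank at most $k$ at each $\lambda$. For $I=T$ it is zero, because the first state is constant. By (3) it is block triangular. The vector $(\sigma'(\zeta_u^j))_u$ ranges over a set with nonempty interior. So at a generic $\lambda$ the diagonal blocks have ranks $\rho_j(I)$, and the claim follows.

(b) Define $V_1,V_2$ and maps $p\mapsto\mu_p$, $q\mapsto\mu_q'$ for $I_1,I_2$ in the same way. Write $a_c=a_c^1+a_c^2$, where $a_c^\nu\in A_{I_\nu}$ is linear in $c$. Fix a point $\lambda$ at which all $\sigma''(\zeta_u^j)$ with $j\ge2$ are nonzero, and consider the trilinear form $\partial_{\mu'_q}\partial_{\mu_p}\tilde a_c$ there. Differentiating (2) for $I_1$ gives

$$\partial_{\mu'_q}\partial_{\mu_p}\tilde a_c^1=\sum_{m=1}^k\Big(\partial_{\mu'_q}\alpha_m(a_c^1)\cdot\partial_{\mu_p}s_m+\alpha_m(a_c^1)\cdot\partial_{\mu'_q}\partial_{\mu_p}s_m\Big).$$

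This vanishes under the $k$ linear conditions $\partial_{\mu_p}s_m=0$ on $p$ and the $k$ linear conditions $\alpha_m(a_c^1)=0$ on $c$. The term with $a_c^2$ is symmetric. Hence the form vanishes on a product $U'\times V_1'\times V_2'$ of subspaces whose codimensions sum to at most $4k$.

Let $U'_j$ consist of the $j$th blocks of those vectors in $U'$ whose higher blocks are zero. Let $V'_{\nu,j}$ consist of the $j$th blocks of those vectors in $V'_\nu$ whose lower blocks are zero. Let $e_j$ be the sum of the codimensions of these three spaces in their blocks. Then $\sum_je_j\le4k$.

On three vectors of this kind, only the $j$th blocks contribute to the form, by (3). So $\sum_u\sigma''(\zeta_u^j)c_up_uq_u$ vanishes on $U'_j\times V'_{1,j}\times V'_{2,j}$. Proposition 3(b) gives the inequality. □

For $2\le j\le l-2$, call a window $I$ *full at $j$* if

$$b_j(I)\ge n-\rho_j(I)-\rho_{j+1}(I).$$

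Then $b_j(I)\ge n-k>0$. If $I$ is not full at $j$, then $b_j(I)<n$. Full windows can be subdivided much as in pebbling arguments (Lengauer and Tarjan, 1982).

**Lemma 8.** (a) *The window $T$ is full at $l-2$.*

(b) *A window that is full at $j\ge4$ is full at $j-2$.*

(c) *A window of at most one step is not full at any $j\ge8$.*

(d) *If the concatenation $I$ of $I_1$ and $I_2$ is full at $j\ge17$, then $I_1$ or $I_2$ is full at $j-15$.*

*Proof.* We first show, for every window, that

$$b_{j+2}>\rho_j+\rho_{j+1}\quad\text{implies fullness at }j.\tag{4}$$

By Proposition 3(a), there are sets $S,S'$ with $\rho_{j+1}=\alpha+\beta$ and $\rho_j=\alpha'+\beta'$, where

$$\alpha=\dim(B_{j+2}W)|_{\bar S},\quad\beta=\dim B_{j+1}^\perp|_S,\quad\alpha'=\dim(B_{j+1}W)|_{\bar S'},\quad\beta'=\dim B_j^\perp|_{S'}.$$

Among the vectors supported on $S$, those in $B_{j+1}$ have codimension $\beta$. So the submatrix of $W$ with rows $S$ and columns $\bar S'$ has rank at most $\beta+\alpha'$. This rank equals $\min\{|S|,n-|S'|\}$.

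The hypothesis of (4) gives $|S|\ge b_{j+2}-\alpha>\beta+\alpha'$. Therefore $n-|S'|\le\beta+\alpha'$, and

$$b_j\ge|S'|-\beta'\ge n-\rho_j-\rho_{j+1}.$$

(a) Let $\mu\in(A_T+Z_{l-1})^\perp$. The perturbed output depends only on $\lambda|_{A_T}$, and by Lemma 6 it equals $\sigma(\zeta_1^l)$. Differentiating along $\mu$ gives $\mu(z_1^l)=0$. Hence $b_l(T)\ge1$, and (4) applies since all $\rho_j(T)=0$.

(b) As $k<n$, Lemma 7(a) gives $b_j\ge n-\rho_j-\rho_{j+1}>\rho_{j-2}+\rho_{j-1}$. Apply (4).

(c) Fullness at $j,j-2,j-4,j-6$ would give $\dim A_I\ge4n-k>3k$.

(d) Suppose neither part is full at $j-15$, and let $h\in\{j,j-2,\dots,j-12\}$. By (b), $I$ is full at $h$ and neither part is full at $h-3$. Lemma 7(b) and (4) yield

$$n\le\rho_h(I)+\rho_{h+1}(I)+e_{h-1}+\sum_{\nu=1,2}\big(\rho_{h-3}(I_\nu)+\rho_{h-2}(I_\nu)\big).$$

Summing over the seven values of $h$ gives $7n\le k+4k+2k$, a contradiction. □

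Everything so far also holds with $\exp$ in place of $\sigma$. By Lemma 4(b), it cannot by itself prove the theorem. The poles of $\sigma$ enter in the next lemma.

The *rank of a map along* a subspace is the rank of its derivative restricted to that subspace. Let $r(I,j)$ be the generic rank, along $(A_I+Z_j)^\perp$, of the perturbed state at the end of $I$. It counts the independent quantities that are carried through $I$, and it lies between $0$ and $k$.

**Lemma 9.** *If $I$ is full at $j\ge56$, then some window $J\subseteq I$ is full at $j-48$ and satisfies $r(J,j-48)>r(I,j)$.*

*Proof.* Put $i=j-48$ and $r=r(I,j)$. Assume that $r(J,i)\le r$ for every window $J\subseteq I$ that is full at $i$.

*Step 1: Cutting the window.* Repeatedly cut from $I$ the shortest initial segment that is full at $i$, as long as there is one. This gives blocks $J_0,\dots,J_{q-1}$ and a remaining block $J_q$, possibly empty. We have $q\ge1$ by Lemma 8(b).

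By minimality and Lemma 8(c), each block is a concatenation of two windows that are not full at $i$. By Lemma 8(d), no block is full at $i+15$, and no concatenation $J_mJ_{m+1}$ is full at $i+30$. Hence, for $0\le m<q$, the space

$$L_m=A_{J_m}+A_{J_{m+1}}+Z_i$$

does not contain $Z_{i+30}$. Choose $\mu_m\in L_m^\perp$ that is nonzero on $Z_{i+30}$.

Put $h=i+32$, so that $h+1=j-15$. By Lemma 8(b), $J_0$ is not full at $h+1$. So $I'=J_1\cdots J_q$ is full at $h+1$, by Lemma 8(d). Thus there is $a\in A_{I'}$ with

$$a=a'+\sum_vc_vy_v^h,\qquad a'\in Z_h,\qquad c_u\ne0\text{ for some }u.\tag{5}$$

We fix this $u$. Our aim is to continue the computation of $a$ holomorphically to a pole of $\tilde y_u^h$.

*Step 2: Separating $I'$ from its past.* Let $N=(A_I+Z_j)^\perp$. For $0\le m<q$, let $N_m=(A_{J_m}+Z_i)^\perp\supseteq N$, and let $s^m$ be the perturbed state at the end of $J_m$.

The last state of $I$ is a function of $s^m$ and $\lambda|_{A_I}$, so $s^m$ has generic rank at least $r$ along $N$. By assumption it has rank at most $r$ along $N_m$. Both generic ranks therefore equal $r$.

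Introduce a second variable $\eta\in N_0$. Run the program up to the end of $J_0$ with perturbation $\lambda+\eta$, and run $I'$ with perturbation $\lambda$. Denote the resulting values by $\hat g(\lambda,\eta)$, and define $\hat a$ by a fixed expression of $a$ in the exponents of $I'$. We claim:

1. $\hat a(\lambda,\eta)=\tilde a(\lambda)$.
2. For $m<q$, the state $\hat s^m$ has rank at most $r$ along $N_m\times N_0$.
3. For $m<q$, the matrix $\partial\hat s^m/\partial\eta$ has generic rank $r$.

Near a generic $\lambda$, the map $s^0$ has constant rank $r$ along both $N$ and $N_0$. Choose $r$ of its components that have rank $r$ along $N$. Locally on each coset of $N_0$, they determine the other components. The implicit function theorem thus gives a holomorphic $\nu(\lambda,\eta)\in N$, for small $\eta$, with

$$s^0(\lambda+\eta)=s^0(\lambda+\nu(\lambda,\eta)).$$

As $\nu$ vanishes on $A_{I'}$, we get $\hat g(\lambda,\eta)=\tilde g(\lambda+\nu)$ for every value $g$ in $I'$. Claim 1 follows because $a\in Z_j$ and $\nu$ vanishes on $Z_j$. Claim 2 follows because $\lambda+\nu$ stays in a coset of $N_m$ when $\lambda$ does. Both extend to a neighborhood of the origin by the identity theorem. Claim 3 follows from Claim 2 and the identity $\hat s^m(\lambda,\eta)=s^m(\lambda+\eta)$ for $\eta\in N$.

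*Step 3: The pole.* From $\Lambda\times N_0$ remove, layer by layer, the zero sets of $1+e^{-\zeta_v^t}$ for all $(t,v)\ne(h,u)$ with $t\le h$. This leaves a connected open set $M_0$ containing the origin. On it, $\zeta_u^h$, $\tilde a'$, and all $\tilde y_v^h$ with $v\ne u$ are holomorphic. Let

$$D=\{(\lambda,\eta)\in M_0:\zeta_u^h=\pi\sqrt{-1}\}.$$

Neither $M_0$ nor $\tilde z_u^h$ involves the coordinate $\theta_u^h$ or the variable $\eta$. So $D$ is a nonempty smooth hypersurface, on which $\theta_u^h$ is a function of the other coordinates. All $\eta$-directions are tangent to it.

We show that each direction $(\mu_m,0)$ is transversal to $D$ on a dense open subset. Write $\mu=\mu_m$, and let $t<h$ be the lowest layer with some $\mu(z_v^t)\ne0$. Then $\partial_\mu\zeta_v^t=\mu(z_v^t)\neq0$. For all $v'$,

$$\frac{\partial}{\partial\theta_v^t}\,\partial_\mu\zeta_{v'}^{t+1}=w_{v'v}\,\sigma''(\zeta_v^t)\,\partial_\mu\zeta_v^t .$$

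Hence $\partial_\mu\zeta_{v'}^{t+1}\not\equiv0$. The same identity holds in the higher layers, and by induction $\partial_\mu\zeta_u^h\not\equiv0$. This function does not depend on $\theta_u^h$, so it is nonzero on a dense open subset of $D$.

Let $D'$ be a nonempty open subset of $D$ on which all $(\mu_m,0)$ are transversal.

*Step 4: Continuation to the pole.* Starting from $M=M_0$, we go through the operations of the modified run up to the end of $I$. We maintain:

- a connected complex manifold $M$ with a local biholomorphism to $M_0$ and a base point over the origin, to which all values computed so far extend holomorphically;
- a nonempty open subset, still called $D'$, of the preimage of the set chosen in Step 3.

Sums, products, and exponentials need no change. For a reciprocal or logarithm of $g$, we remove the zero set of $g$. This keeps the base point and leaves $M$ connected. For a logarithm we then pass to the universal cover. We need only check that $g$ does not vanish identically on $D'$.

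The check rests on the following observation. Let $\Psi$ be a holomorphic map on $M$ of rank at most $d$ whose restriction to $D'$ has rank $d$ everywhere. Near a point $P\in D'$, the map $\Psi$ is a submersion onto a $d$-dimensional manifold $Y$, and $\Psi(D')$ contains a neighborhood of $\Psi(P)$ in $Y$. Suppose $g$ is holomorphic on $M$ and is a function of $\Psi$ near the base point. Then $(\Psi,g)$ has rank at most $d$ throughout $M$, so $g$ is also a function of $\Psi$ near $P$. Consequently, *$g$ vanishes on $D'$ only if it vanishes identically.*

For the operations up to the end of $J_0$, take $\Psi=\lambda+\eta$. The kernel of its derivative contains $(\mu_0,-\mu_0)$, which is transversal to $D'$. So $\Psi$ is a submersion on $D'$, and all these operations can be carried out. The minors of $\partial\hat s^0/\partial\eta$ are also functions of $\Psi$. By Claim 3, we may shrink $D'$ so that this matrix has rank $r$ on $D'$.

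Now suppose we have reached the end of $J_m$, where $m<q$, and that $\partial\hat s^m/\partial\eta$ has rank $r$ on $D'$. Take

$$\Psi=(\lambda|_{L_m},\hat s^m),\qquad d=\dim(\Lambda/L_m^\perp)+r.$$

Since $L_m^\perp\subseteq N_m$, Claim 2 and the identity theorem show that $\Psi$ has rank at most $d$ on $M$. Its restriction to $D'$ has rank exactly $d$. Indeed, $\lambda|_{L_m}$ is a submersion on $D'$ because $(\mu_m,0)$ is transversal, and the $\eta$-directions contribute $r$ further dimensions. All values in $J_{m+1}$ are functions of $\Psi$ near the base point. Hence all operations of $J_{m+1}$ can be carried out.

If $m+1<q$, we must also restore the rank condition. Near a point $P\in D'$, write $\hat s^{m+1}=G\circ\Psi$ with $G$ holomorphic on $Y$. The derivative of $\Psi$ maps the $\eta$-directions onto the tangent spaces of the $r$-dimensional fibers of $Y\to\Lambda/L_m^\perp$. So the rank of $\partial\hat s^{m+1}/\partial\eta$ depends only on the image point in $Y$. By Claim 3 it equals $r$ on a dense open subset of $Y$, and this subset meets $\Psi(D')$. We shrink $D'$ accordingly.

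At the end of $I$, the function $\hat a$ is holomorphic on $M$, and $D'$ is nonempty. By (5) and Claim 1,

$$\big(1+e^{-\zeta_u^h}\big)\Big(\hat a-\tilde a'-\sum_{v\ne u}c_v\tilde y_v^h\Big)=c_u$$

holds near the base point and hence on all of $M$. The left side vanishes on $D'$, which contradicts $c_u\ne0$. □

*Proof of Theorem 5.* Let $m=\lfloor(l-10)/48\rfloor$. The window $T$ is full at $l-2$, and $l-2-48m\ge8$. So Lemma 9 can be applied $m$ times in succession. The last window $J$ satisfies $m\le r(J,l-2-48m)\le k$. Thus $k<n$ implies $k\ge m$. □

Taking $n=k+1$ and $l=48n+10$ gives the hierarchy.

**Corollary 10.** *For every $k\ge1$, there is a function computed in time $48k+58$ by $k+1$ sigmoidal units with rational weights that no general recurrent neural network of size $k$, real or complex, computes on any interval.*

The proof concerns programs, so it applies beyond neural networks.

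**Corollary 11.** *Consider a machine with $k$ real registers, a read-only input, finitely many real constants, and unlimited discrete memory. Let its operations be arithmetic, comparison, rounding to an integer, $\exp$, $\log$, $\sin$, and $\arctan$. No such machine computes the function of Corollary 10 on any interval.*

*Proof.* The machine has countably many finite computation paths. Along a path, rounded values are constants, and every other operation needs at most one complex exponential or logarithm. As in Lemma 1, some path would give a program of width $k$ for the function. □

Finally, we can say exactly which activation functions of this type force unbounded size.

**Corollary 12.** *Replace $\sigma$ in (1) by a nonconstant function $\phi:\mathbb R\to\mathbb R$ that is rational in $e^z$. The resulting functions, for all $n$ and $l$, are computed by general recurrent neural networks of bounded size if and only if $\phi$ is entire. If $\phi$ is not entire, Theorem 5 holds for it.*

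*Proof.* If $\phi$ is entire, it is a finite sum $\sum_mc_me^{mz}$. The construction of Lemma 4(b) handles each term with finitely many additional instructions.

Otherwise, write $\phi(z)=P(e^z)/Q(e^z)$ in lowest terms. Then $Q(e^{z_*})=0$ for some $z_*\in\mathbb C$. As $x\to-\infty$, we have $\phi(ux)-c\sim c'e^{mux}$ for some constants $c$, $c'\ne0$, and $m\ne0$. So $1$, $x$, and the $\phi(ux)$ are linearly independent. Also, $\phi'$ and $\phi''$ are not identically zero. The proof of Theorem 5 now applies with $Q(e^\zeta)$ in place of $1+e^{-\zeta}$ and $z_*$ in place of $\pi\sqrt{-1}$. The right side of the last identity in Lemma 9 becomes $c_uP(e^{\zeta_u^h})$, which is nonzero on $D'$. □

## 4 Conclusions and Perspectives

We have shown that, in exact analog computation, time cannot replace size. Computing the result of $l$ steps of network (1) requires size $\Theta(\min\{n,l\})$, and exactly $n$ once $l\ge48n+10$. Product units, complex arithmetic, and weights that vary with time do not then save a single node. The same holds for networks with the hyperbolic tangent, whereas those with the exponential function can be compressed to constant size.

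Exactness is essential, since networks of bounded size approximate every continuous function on an interval (Abadie et al., 2026). Our method also says nothing about polynomials, which need only constant width. In particular, it does not narrow the gap between Schmitt's time bounds for the logistic map.

The constant $48$ has not been optimized. The proof uses the dense connections of network (1), and it is open how the least size needed for a sparse sigmoidal network relates to the pebbling number of its graph. Another open question is whether a similar hierarchy holds for networks operating in continuous time.
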